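# Graphical Fermat's Principle and Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask on which loopy graphs the graphical Fermat's principle of Lu and Liu (2015) holds automatically for mutual information. We consider nonparametric attractive pairwise models in which edges of the same color share a potential. For a properly edge-colored 2-connected bipartite graph, we show that mutual information decreases along geodesics in every such model if and only if the colored graph is the Cayley graph of a finite Coxeter system. Sufficiency follows from a reflection inequality for mutual information, which holds at every interaction strength and also covers all discrete tori. For necessity, no symmetry of the graph is assumed, and models with three states already force the group structure. If attractiveness is dropped, only cycles remain. As an application, a variant of the minimum triangle-free graph estimator is consistent on Coxeter graphs with no correlation decay or gap assumption.

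## 1 Introduction

Pairwise dependence is the simplest evidence about the structure of a graphical model. Let $\boldsymbol X=(X_1,\dots,X_d)^T$ be Markov to a graph $G=(V,E)$, and write $I_{ij}=I(X_i;X_j)$ for the mutual information. If $G$ is a tree, the data processing inequality shows that $I_{ij}$ decreases as $j$ moves away from $i$. This is why the algorithm of Chow and Liu (1968) finds the tree.

Lu and Liu (2015) postulate the same monotonicity along the geodesics of a loopy graph. They call it the graphical Fermat's principle and base their minimum triangle-free graph (MTG) estimator on it. Their nonparametric guarantee assumes the principle for $-I_{ij}$. Their examples are trees and, for a different metric, the locally tree-like models with correlation decay of Anandkumar and Valluvan (2013). This leaves open when short loops and strong interactions are compatible with the assumption.

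Related monotonicity results are known for other quantities. Schrader (1977), Messager and Miracle-Solé (1977) and Hegerfeldt (1977) compare the correlations of a ferromagnet across a reflection; see Aizenman (2025) for a recent account. Lees and Taggi (2020) derive monotonicity of two-point functions from reflection positivity. White (2016) shows that the probabilities of a lazy random walk on a Coxeter group decrease along geodesics, and Lyons and White (2023) study monotonicity in the rates of the generators. All of these results start from a reflection symmetry. So does the characterization of Coxeter graphs as mirror graphs by Marc (2017). We know of no earlier result that derives the reflections from monotonicity of dependence, or that treats mutual information in nonparametric models.

In this paper, we prove that the principle is equivalent to reflection symmetry (Theorem 3.3). The result has three features. First, sufficiency allows arbitrary bounded attractive potentials on a discrete or continuous state space, with no spin-flip symmetry or weak coupling. Second, necessity does not assume that the graph is a Cayley graph, or even regular. Third, the underlying inequality is quantitative and supplies the gap needed for estimation.

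The proof of sufficiency uses the swapping method of van den Berg (1993) and Sheffield (2005), surveyed by Cohen-Alloro and Peled (2017). The proof of necessity is the main work. We freeze the two ends of an edge together and then distinguish them by a rare third state.

### 1.1 Paper Organization

Section 2 defines the models and the graphs. Section 3 states the reflection inequality and the characterization. Section 4 treats graph estimation, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries and Notations

All graphs are finite, simple and connected, and $\operatorname{dist}$ is the graph distance. Each edge $uv$ has a color $\operatorname{col}(uv)$, and $S$ is the set of colors used. The coloring is *proper* if the edges at each node have distinct colors. In that case $vs$ denotes the neighbor of $v$ along the color $s$, if there is one.

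Let $\mu$ be a probability measure, not a point mass, on a Borel set $\mathcal X\subset\mathbb R$. A *model* on $G$ is a law

$$P(d\boldsymbol x)\propto\exp\Big(\sum_{uv\in E}\theta_{\operatorname{col}(uv)}(x_u,x_v)\Big)\prod_{v\in V}\mu(dx_v),\tag{2.1}$$

where each $\theta_s$ is bounded, measurable and symmetric. Sharing parameters by color follows Højsgaard and Lauritzen (2008). For a function $h$ on $\mathcal X^2$, put

$$\square h(x,x';y,y')=h(x,y)+h(x',y')-h(x,y')-h(x',y).$$

We call $h$ *supermodular* if $\square h\ge0$ whenever $x<x'$ and $y<y'$. The model is *attractive* if every $\theta_s$ is supermodular, and *strictly attractive* if these inequalities are strict. Examples are ferromagnetic Ising models in a uniform field, and the potentials $-U_s(x-y)$ on a compact interval with $U_s$ even and convex.

### 2.1 Fermat Metrics

**Definition 2.1.** We say that $-I$ is a *Fermat metric* if

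$$I_{ij'}>I_{ij}\quad\text{whenever } jj'\in E\text{ and }0<\operatorname{dist}(i,j')<\operatorname{dist}(i,j).\tag{2.2}$$

It is a *weak Fermat metric* if (2.2) holds with $\ge$.

Equivalently, shortening a geodesic at either end increases the dependence between its ends. This is the principle as described in the introduction of Lu and Liu (2015). Their Definition 2.1 compares unions of geodesics and implies (2.2), so our necessity result applies to that definition as well.

**Remark 2.2.** Bipartite graphs are the natural setting for MTG, which discards a pair when two pairs of smaller metric form a triangle with it. Under (2.2), every non-edge is discarded. In a bipartite graph, for each edge $ij$ and each other node $k$, one of $i,j$ lies on a geodesic from $k$ to the other. Hence every edge is kept.

With odd cycles this can fail, contrary to Lemma 3.4 of Lu and Liu (2015). On the cycle $12345$, give the edge $12$ metric 3 and the other edges metric 1. Give the pairs $13$ and $25$ metric 4 and the remaining pairs metric 2. This metric increases along geodesics, but MTG discards $12$ because of node 4.

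### 2.2 Mirrors and Coxeter Graphs

**Definition 2.3.** A *mirror* is a color-preserving involutive automorphism $r$ of $G$, together with a partition $V=V_+\cup V_0\cup V_-$, such that:

1. $r$ fixes each node of $V_0$ and exchanges $V_+$ with $V_-$;
2. every edge between $V_+$ and $V_-$ joins a node $v$ to $rv$.

A Coxeter system is a group $W$ presented by generators $S$ and relations $s^2=1$ and $(st)^{m(s,t)}=1$, where $m(s,t)\ge2$ for $s\ne t$. When $W$ is finite, its *Coxeter graph* has node set $W$ and an edge of color $s$ between $v$ and $vs$. Examples are hypercubes, permutohedra, and tori with even sides and two alternating colors per direction.

Coxeter graphs are bipartite. For each edge $\{v,vs\}$, left multiplication by $vsv^{-1}$ is a mirror exchanging its ends. Here $V_0=\varnothing$, and $V_+$ is the set of nodes closer to $v$ than to $vs$ (White, 2016, Section 2).

## 3 Characterization of the Fermat Property

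### 3.1 A Reflection Inequality for Mutual Information

Let $P_{ij}$ be the law of $(X_i,X_j)$. The coloring need not be proper in this subsection.

**Theorem 3.1.** Consider an attractive model on a graph with a mirror $r$. For distinct $i,j\in V_+$,

$$I_{ij}-I_{i,rj}\ \ge\ \operatorname{KL}(P_{ij}\,\|\,P_{i,rj}).\tag{3.1}$$

The right side is positive if the model is strictly attractive and a path in $V_+$ joins $i$ to $j$.

The proof is in Appendix A.

**Corollary 3.2.** In every strictly attractive model on a Coxeter graph, $-I$ is a Fermat metric. The same holds on every torus $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$ colored by direction.

*Proof.* In (2.2), take the mirror that exchanges $j'$ and $j$. On a torus this reflects one coordinate, and $V_0$ is the fixed layer if that side is odd. A geodesic from $i$ to $j'$ stays in the half closer to $j'$, so Theorem 3.1 applies. □

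### 3.2 The Principle Forces a Reflection Group

**Theorem 3.3 (Characterization).** Let $G$ be a 2-connected bipartite graph with a proper edge coloring. The following are equivalent.

(a) $-I$ is a Fermat metric in every strictly attractive model on $G$.

(b) $-I$ is a weak Fermat metric in every attractive model on $G$ with $\mathcal X=\{0,1,2\}$.

(c) As a colored graph, $G$ is a Coxeter graph.

Some connectivity hypothesis is needed, since every tree satisfies (b). We pass from (b) to (c) through three lemmas. The first two are proved in Appendix B and the third in Appendix C.

**Lemma 3.4.** Under (b), each color is a perfect matching. For any colors $s\neq t$, the cycles formed by the edges of these two colors all have the same length.

For $\ell\in[0,\infty)^S$, let $D=D_\ell$ be the shortest path distance when edges of color $s$ have length $\ell_s$.

**Lemma 3.5.** Under (b), let $j'=js$ and $\operatorname{dist}(i,j')<\operatorname{dist}(i,j)$. For every $\ell$ and every color $t$:

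(A) $D(i,j')\le D(i,j)$.

(B) If $\ell_s=0$ and $D(i,jt)<D(i,j)$, then $D(i,j't)<D(i,j')$.

**Lemma 3.6.** A bipartite graph satisfying the conclusions of Lemmas 3.4 and 3.5 is a Coxeter graph.

*Proof of Theorem 3.3.* Corollary 3.2 gives (c)⇒(a). For (a)⇒(b), add $\zeta xy$ to each potential and let $\zeta\downarrow0$. The three lemmas give (b)⇒(c). □

**Remark 3.7.** The diagram of a finite Coxeter system is a forest, so among any three generators two commute. A Coxeter graph of degree at least three therefore contains 4-cycles. Within the scope of Theorem 3.3, large girth is thus an obstruction unless $G$ is a single cycle.

### 3.3 Models That Are Not Attractive

**Proposition 3.8.** Let $G$ be as in Theorem 3.3. Then $-I$ is a weak Fermat metric in every model (2.1) if and only if $G$ is a cycle with two alternating colors.

*Proof.* On such a cycle, take $i,j,j'$ as in (2.2), and let $r$ be the mirror exchanging $j$ and $j'$. The chain rule and symmetry give

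$$I_{ij'}-I_{ij}=I(X_i;X_{j'}\mid X_j)-I(X_{ri};X_{j'}\mid X_j).$$

In the path $G-j$, the node $i$ separates $j'$ from $ri$. The difference is therefore nonnegative by data processing.

For the converse, Theorem 3.3 leaves only Coxeter graphs with $|S|\ge3$ to exclude. Choose distinct generators $s_1,s_2,s_3$ with $s_1s_2=s_2s_1$. Let each state consist of four bits $(z^0,\dots,z^3)$. Take the uniform law subject to $z_v^{h-1}=z^h_{vs_h}$ for all $v$ and $h=1,2,3$. This is a limit of 16-state models (2.1).

For $g\ne1$, we have $I_{1,g}>0$ exactly when $g$ or $g^{-1}$ is a product of consecutive letters of $s_1s_2s_3$. The node $s_2$ lies on a geodesic from $1$ to $g=s_1s_2s_3$. However, $I_{s_2,g}=I_{1,s_1s_3}=0<I_{1,g}$. The violation persists close to the limit. □

## 4 Graph Estimation on Coxeter Graphs

The consistency theorem of Lu and Liu (2015) assumes the Fermat property and a gap in every comparison that affects the output. Theorem 3.1 lets us dispense with both assumptions. Given estimates $\widehat I_{ij}$ and a tolerance $\xi>0$, let $\widehat G$ contain the pair $ij$ unless

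$$\min(\widehat I_{ik},\widehat I_{jk})\ge\widehat I_{ij}-\xi\quad\text{for some }k\notin\{i,j\}.\tag{4.1}$$

With $\xi=0$ this is MTG, up to ties.

Consider a strictly attractive model on a Coxeter graph, with $|\theta_s|\le\Lambda$ for all $s$. Fix $x_0$ with $0<\mu(x>x_0)<1$ and define the positive constants

$$\alpha=\min_{s\in S}\int_{x,y\le x_0<x',y'}\tanh\big(\tfrac12\square\theta_s(x,x';y,y')\big)\,d\mu^{\otimes4},\qquad\gamma=8\alpha^2e^{-16|S|\Lambda}.$$

**Theorem 4.1 (Graph Recovery).** Let $0<\xi\le\gamma/2$. Suppose that $\mathbb P(|\widehat I_{ij}-I_{ij}|>\epsilon)\le C_1e^{-C_2r_n\epsilon^2}$ for all pairs at $\epsilon=\xi/3$. Then

$$\mathbb P(\widehat G\ne G)\le C_1d^2e^{-C_2r_n\xi^2/9}.$$

The proof is in Appendix D. The constant $\gamma$ depends only on $\mu$, the potentials and the degree. On even tori of fixed dimension with fixed $\mu$ and potentials, $r_n$ of order $\log d$ therefore suffices, at any interaction strength.

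## 5 Conclusion

Among properly colored 2-connected bipartite graphs, the graphical Fermat's principle for mutual information in attractive models characterizes the finite reflection groups. The characterization concerns the whole attractive family, so individual models on other graphs may still obey the principle. We have not determined whether two states suffice in Theorem 3.3(b). The converse for non-bipartite graphs and for colorings that are not proper also remains open.

## A Proof of Theorem 3.1

We use two standard facts.

- In a zero-field Ising model with couplings $J_{uv}\ge0$, the correlation of two spins is nonnegative. It is at least $\prod\tanh J_{uv}$ along any path joining them. Both statements follow from Griffiths' inequalities (Friedli and Velenik, 2017, Chapter 3).
- If a density with respect to a product measure is log-supermodular, that is, MTP$_2$, then so are its marginals (Karlin and Rinott, 1980). The density of an attractive model has this property.

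For $v\in V_+$, let $m_v$ and $M_v$ be the minimum and maximum of $X_v,X_{rv}$. Let $\sigma_v$ be the sign of $X_v-X_{rv}$, chosen by a fair coin in case of a tie. Let $\mathcal F$ be generated by all $m_v,M_v$ and the variables on $V_0$. Under $\mu^{\otimes V}$, the signs are uniform and independent of $\mathcal F$.

Group each edge in (2.1) with its mirror image. The edges meeting $V_0$ contribute an $\mathcal F$-measurable term. So do the edges $\{v,rv\}$, because the potentials are symmetric. An edge $uv$ inside $V_+$ and its image contribute an $\mathcal F$-measurable term plus $J_{uv}\sigma_u\sigma_v$, where

$$J_{uv}=\tfrac12\square\theta_{\operatorname{col}(uv)}(m_u,M_u;m_v,M_v)\ge0.$$

Given $\mathcal F$, the signs thus form a zero-field ferromagnetic Ising model on $V_+$.

For bounded $h$, we have

$$h(X_i,X_j)+h(X_{ri},X_{rj})-h(X_i,X_{rj})-h(X_{ri},X_j)=\sigma_i\sigma_j\,\square h(m_i,M_i;m_j,M_j).$$

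Since $P$ is invariant under $r$, taking expectations gives

$$\mathbb Eh(X_i,X_j)-\mathbb Eh(X_i,X_{rj})=\tfrac12\,\mathbb E\big[\mathbb E(\sigma_i\sigma_j\mid\mathcal F)\,\square h(m_i,M_i;m_j,M_j)\big].\tag{A.1}$$

This is nonnegative when $h$ is supermodular.

Let $p$ and $q$ be the densities of $P_{ij}$ and $P_{i,rj}$ with respect to $\mu^{\otimes2}$. They are bounded away from zero and infinity, and they have the same marginals. Hence

$$I_{ij}-I_{i,rj}=\int p\log p-\int q\log q=\operatorname{KL}(p\,\|\,q)+\int(p-q)\log q.$$

The function $\log q$ is supermodular, so the last integral is nonnegative by (A.1). This proves (3.1). The step parallels the comparison of entropies under convex order and log-concavity; see Yu (2009).

For strictness, choose $x_0$ with $0<\mu(x>x_0)<1$ and put $h(x,y)=\mathbb 1\{x,y>x_0\}$. With positive probability, $m_v\le x_0<M_v$ at every node of the given path. On this event $\square h=1$ and all couplings on the path are positive. So (A.1) is positive and $P_{ij}\ne P_{i,rj}$. □

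## B Proofs of Lemmas 3.4 and 3.5

Assume (b). By continuity, the weak Fermat property also holds for limits of attractive three-state models.

### B.1 Perturbation by a Rare State

Encode $X_v$ by $(Y_v,T_v)$. Here $Y_v=-1$ if $X_v=0$ and $Y_v=1$ otherwise, and $T_v=\mathbb 1\{X_v=2\}$. Both are increasing in $X_v$. For $\tau\in(0,1]^S$, define the Ising law

$$Q_\tau(\boldsymbol Y)\propto\prod_{uv\in E}\big(1+\tau_{\operatorname{col}(uv)}Y_uY_v\big).$$

It has potentials $\operatorname{atanh}(\tau_s)YY'$, with $\tau_s=1$ understood as a limit. We perturb it using disjoint *blocks* $B\subset V$ and sets $\bar B\supset B$, of one of two types.

1. For a color $t$, the blocks are the singletons $\{v\}$ for which $vt$ exists, and $\bar B=\{v,vt\}$.
2. For colors $t\ne t'$, the blocks are the components formed by the edges of these colors, and $\bar B=B$.

Let $\boldsymbol T$ be constant on each block and zero outside the blocks, and set

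$$P_\delta(\boldsymbol Y,\boldsymbol T)\propto Q_\tau(\boldsymbol Y)\prod_{B:\,T=1\text{ on }B}\delta^{|B|}\,\mathbb 1\{Y=1\text{ on }\bar B\}.$$

This law is a limit of attractive models as $\lambda\to\infty$.

- For type 1, take $\mu\propto(1,1,\delta e^{-\lambda})$ and add $\lambda(T\,\mathbb 1\{Y'=1\}+T'\,\mathbb 1\{Y=1\})$ to $\theta_t$.
- For type 2, take $\mu\propto(1,1,\delta)$ and add $-\lambda(T-T')^2$ to $\theta_t$ and $\theta_{t'}$.

The added terms are symmetric and supermodular.

Fix an edge $jj'$ of color $s$ and a node $i$ as in (2.2). Take $\tau_s=1$, so that $Y_j=Y_{j'}$. For $v\in\{j,j'\}$, let $K_v=I(X_i;T_v\mid Y_j=1)$ under $P_\delta$. Since $T_v=0$ when $Y_j=-1$, the chain rule gives $I_{iv}=I(X_i;Y_j)+P_\delta(Y_j=1)K_v$. The weak Fermat property therefore says

$$K_j\le K_{j'}.\tag{B.1}$$

If $v$ lies in no block, then $K_v=0$. Otherwise let $B$ be its block. Write $Q^+=Q_\tau(\cdot\mid Y_j=1)$, mark moments under $Q^+$ with a plus sign, and put

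$$q_v=Q^+(Y=1\text{ on }\bar B\mid Y_i),\qquad F_v=\mathbb E^+\phi(q_v,\mathbb E^+q_v),$$

where $\phi(q,p)=q\log(q/p)-q+p$.

**Lemma B.1.** As $\delta\to0$,

$$\delta^{|B|}(F_v+o(1))\le K_v=O\big(\delta^{|B|}\log(1/\delta)\big).$$

If $i\notin B$, then $K_v=\delta^{|B|}(F_v+o(1))$.

*Proof.* Given $\boldsymbol Y$, the blocks are independent, and $T_v=1$ with probability $\eta\,\mathbb 1\{Y=1\text{ on }\bar B\}$. Here $\eta=\delta^{|B|}/(1+\delta^{|B|})$. Bounding $K_v$ by the entropy of $T_v$ gives the upper bound.

Let $Z=Y_i$, or let $Z=X_i$ if $i\notin B$. In both cases,

$$P_\delta(T_v=1\mid Z,Y_j=1)=\eta\,P_\delta(Y=1\text{ on }\bar B\mid Z,Y_j=1).$$

The divergence of Bernoulli$(\eta q)$ from Bernoulli$(\eta p)$ is $\eta\phi(q,p)+O(\eta^2)$. Also, the law of $\boldsymbol Y$ tends to $Q_\tau$, the probability of $X_i=2$ tends to zero, and $\mathbb E^+q_v>0$. Hence $I(Z;T_v\mid Y_j=1)=\eta(F_v+o(1))$. The choice $Z=Y_i$ gives the lower bound by data processing, and $Z=X_i$ gives the last claim. □

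### B.2 Proof of Lemma 3.4

Let $jj'$ be an edge of color $s$. Take $\tau_s=1$ and all other entries of $\tau$ equal to $1/2$. Suppose that $j$ lies in a block $B$, and that $\bar B$ contains a neighbor $z\ne j'$ of $j$. We first show that $i$ can be chosen with $F_j>0$.

The component of $z$ in $G-\{j,j'\}$ contains a neighbor $i$ of $j'$, since otherwise $j$ would be a cut node. As $G$ is bipartite, $\operatorname{dist}(i,j)=2$, so (B.1) applies.

After the edges of color $s$ are contracted, $Q^+$ is a ferromagnetic Ising model on the remaining nodes. Its couplings and fields are finite, and $i$ is connected to $z$. It follows that $\operatorname{Cov}^+(Y_i,Y_z)>0$. Indeed, condition on the spins off a shortest path from $i$ to $z$. The conditional covariance in the resulting Ising chain is positive. The conditional means are increasing, so their covariance is nonnegative by the FKG inequality (Friedli and Velenik, 2017, Chapter 3). Another application of FKG gives

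$$Q^+(Y_i=1\mid Y=1\text{ on }\bar B)\ge Q^+(Y_i=1\mid Y_z=1)>Q^+(Y_i=1).$$

Thus $q_j$ is not constant, and $F_j>0$.

Suppose a color $t$ is not a perfect matching. Then there is an edge $jj'$ with $t$ present at $j$ and absent at $j'$. Use type 1 with $z=jt$. For small $\delta$ we get $K_j>0=K_{j'}$, contradicting (B.1).

Any two colors $t,t'$ now form disjoint cycles covering $V$. If their lengths differ, there is an edge $jj'$ such that the cycle $B$ through $j$ is shorter than the cycle through $j'$. Use type 2 with $z=jt$. Lemma B.1 gives $K_j\ge\delta^{|B|}(F_j+o(1))$ and $K_{j'}=o(\delta^{|B|})$. This again contradicts (B.1). □

### B.3 Proof of Lemma 3.5

Take $\tau_c=\varepsilon^{\ell_c}$ for each color $c$, and let $\rho(u,v)$ be the mean of $Y_uY_v$ under $Q_\tau$. For $u\neq v$, expanding the product writes $\rho(u,v)$ as a ratio of two sums of $\prod_{e\in F}\tau_{\operatorname{col}(e)}$ over edge sets $F$. In the numerator, the odd-degree nodes of $F$ are $u$ and $v$. In the denominator there are none. The largest terms are $\varepsilon^{D(u,v)}$ and $1$, so

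$$2^{-|E|}\varepsilon^{D(u,v)}\le\rho(u,v)\le2^{|E|}\varepsilon^{D(u,v)}.\tag{B.2}$$

Under $Q_\tau$, mutual information is a strictly increasing function of $\rho$. Letting $\varepsilon\to0$ proves (A), the case $i=j'$ being trivial.

If (B) fails, then

$$D(i,jt)<D(i,j)=D(i,j')\le D(i,j't).\tag{B.3}$$

In particular $D(i,j)>0$, so $i\notin\{j,j'\}$ and $\operatorname{Var}^+Y_i>0$. Use type 1 with color $t$. For each fixed $\varepsilon$, Lemma B.1 and (B.1) give $F_j\le F_{j'}$.

For $v\in\{j,j'\}$, we have $q_v=Q^+(Y_{vt}=1\mid Y_i)$, whose mean is at least $1/2$. Since $Y_i$ is binary, $\operatorname{Var}^+q_v=\kappa_v^2/(4\operatorname{Var}^+Y_i)$, where spin-flip symmetry gives

$$\kappa_v=\operatorname{Cov}^+(Y_i,Y_{vt})=\rho(i,vt)-\rho(i,j)\rho(j,vt).$$

For $q\in[0,1]$ and $p\in[1/2,1]$, we have $\frac12(q-p)^2\le\phi(q,p)\le2(q-p)^2$. Hence $\kappa_j^2\le4\kappa_{j'}^2$.

Now let $\varepsilon\to0$. By (B.2) and (B.3), $\kappa_j$ has exact order $\varepsilon^{D(i,jt)}$, while $\kappa_{j'}=O(\varepsilon^{D(i,j)})$. This is a contradiction. □

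## C Proof of Lemma 3.6

In this appendix $s,t,u,v,c$ denote colors and $p,q$ denote nodes. Let $2m(s,t)$ be the common length of the cycles with colors $s,t$. Let $W$ be the Coxeter group with these parameters, which might be infinite. Following edges defines a transitive right action of $W$ on $V$. It suffices to show that this action is free.

Write $|x|$ for length in $W$, and let $L(x)=\{s:|sx|<|x|\}$ and $R(x)=L(x^{-1})$ be the descent sets. We use the following standard facts and their right-hand versions (Björner and Brenti, 2005, Chapters 2–3):

$$L(xu)\subset L(x)\ \text{ for }u\in R(x),\qquad L(x)\setminus\{t\}\subset L(tx)\ \text{ for }t\in L(x).\tag{C.1}$$

The second holds because an element with left descents $s,t$ has a reduced word beginning with the longest element of $\langle s,t\rangle$.

We also need a consequence of (A). For $p\ne q$ and any $\ell$, some color $c$ satisfies

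$$\operatorname{dist}(pc,q)<\operatorname{dist}(p,q)\quad\text{and}\quad D(p,q)=\ell_c+D(pc,q).\tag{C.2}$$

For positive $\ell$, take the first edge of a $D$-shortest path. It cannot increase $\operatorname{dist}(\cdot,q)$ by (A), so it decreases it because $G$ is bipartite. General $\ell$ follows by taking limits.

### C.1 Shortest Bigons

Suppose the action is not free. Let $2k$ be the least length of an element $w\ne1$ that fixes some node. This length is even because $G$ is bipartite, and $k\ge2$ because $G$ is simple. By minimality, $\operatorname{dist}(p,px)=|x|$ whenever $|x|\le k$. If $|x|<k$, every geodesic from $p$ to $px$ spells a reduced word for $x$. In that case $pc$ is closer than $p$ to $px$ exactly when $c\in L(x)$.

A *bigon* is a triple $(p;a,b)$ with $a\ne b$ in $W$, $|a|=|b|=k$ and $pa=pb$. We write $q=pa$ for its end. By minimality,

$$L(a)\cap L(b)=R(a)\cap R(b)=\varnothing.$$

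The *exchange* $(p;b,a)$ and the *reversal* $(q;a^{-1},b^{-1})$ are also bigons. For $t\in L(a)$ and $u\in R(b)$, so is the *slide* $(pt;tau,tbu)$, with end $qu$. Indeed, its two elements are distinct and have length at most $k$, so minimality forces both lengths to equal $k$.

**Step 1.** *Let $u\in R(b)$, $v\in R(a)$ and $\ell_v=0$. Then some $c\in L(av)$ satisfies $D(pc,q)=D(p,q)-\ell_c$ and $\ell_c\le2\ell_u$.*

Apply (C.2) to $p$ and $qv$. As $|av|=k-1$, the resulting color $c$ lies in $L(av)\subset L(a)$. Since $D(\cdot,qv)=D(\cdot,q)$, the equality follows. Sliding by $c$ and $u$ shows that $\operatorname{dist}(pc,qu)=k$, whereas $\operatorname{dist}(p,qu)=k-1$. By (A),

$$D(p,q)-\ell_u\le D(p,qu)\le D(pc,qu)\le D(pc,q)+\ell_u.$$

Hence $\ell_c\le2\ell_u$.

**Step 2.** *Every bigon is of one of two kinds:*

- *straight, with $R(a)=L(a)$ and $R(b)=L(b)$;*
- *crossed, with $R(a)=L(b)$ and $R(b)=L(a)$.*

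*In a straight bigon, $v\in L(av)$ for every $v\in R(a)$.*

Take any $u\in R(b)$ and $v\in R(a)$. Apply Step 1 with $\ell_u=\ell_v=0$ and all other lengths equal to 1. It shows that $L(av)$ contains $u$ or $v$. By exchange, so does $L(bu)$. Thus one of $u,v$ lies in $L(a)$ and the other in $L(b)$.

As $u$ and $v$ were arbitrary, $R(a)$ is contained in one of $L(a),L(b)$ and $R(b)$ in the other. The same argument for the reversal turns these inclusions into equalities. In the straight case $u\notin L(a)$, so $v\in L(av)$.

**Step 3.** *In a crossed bigon, $L(a)\subset L(sb)$ for every $s\in L(b)$.*

Let $t\in L(a)$. Then $s\in R(a)$ and $t\in R(b)$. Apply Step 1 with $v=s$, $u=t$, $\ell_s=0$, $\ell_t=1$ and all other lengths equal to 3. The resulting color has $\ell_c\le2$, and $c\ne s$ because $c\in L(a)$. So $c=t$ and $D(pt,q)<D(p,q)$.

The node $ps$ is closer than $p$ to $q$. Hence (B) gives $D(pst,q)<D(ps,q)$. By (A), $pst$ is closer than $ps$ to $q$ in graph distance. Since $q=(ps)(sb)$ and $|sb|=k-1$, this means $t\in L(sb)$.

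**Step 4.** *In every bigon, $L(b)\subset L(ta)$ for every $t\in L(a)$.*

For a crossed bigon, this is Step 3 after exchange. Suppose the bigon is straight, and let $u\in L(b)=R(b)$. Consider the slide with $a'=tau$ and $b'=tbu$. It has $u\in R(a')$ and $t\in L(b')$.

If the slide were crossed, we could apply Step 3 to it and to its exchanged reversal. With (C.1), this would give

$$L(a')\subset L(tb')=L(bu)\subset L(b),$$
$$R(b')\subset R(a'u)=R(ta)\subset R(a)=L(a).$$

The nonempty set $L(a')=R(b')$ would then lie in $L(a)\cap L(b)$, which is impossible. So the slide is straight, and Step 2 gives $u\in L(a'u)=L(ta)$.

### C.2 Completion of the Proof

Write $w=c_1\cdots c_{2k}$, let $p_0$ be a node fixed by $w$, and read indices modulo $2k$. Put

$$p_h=p_0c_1\cdots c_h,\qquad a_h=c_{h+1}\cdots c_{h+k},\qquad b_h=c_hc_{h-1}\cdots c_{h-k+1}.$$

The element $a_hb_h^{-1}$ is conjugate to $w$ and fixes $p_h$, so $(p_h;a_h,b_h)$ is a bigon. By (C.1) and Step 4,

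$$L(a_{h+1})\supset L(c_{h+1}a_h)\supset\big(L(a_h)\setminus\{c_{h+1}\}\big)\cup L(b_h).$$

The union is disjoint, so $|L(a_{h+1})|\ge|L(a_h)|+|L(b_h)|-1$. Summing over a period gives $|L(b_h)|=1$ for all $h$. Traversing the loop backwards gives $|L(a_h)|=1$ as well. Consequently

$$c_h\in L(b_h)\subset L(a_{h+1})=\{c_{h+2}\},$$

and $w=(c_1c_2)^k$.

The cycle with colors $c_1,c_2$ through $p_0$ has length $2m(c_1,c_2)$. Since $w$ fixes $p_0$, the number $m(c_1,c_2)$ divides $k$. Thus $w=1$, a contradiction. The action is free, so $W$ is finite and $G$ is its Coxeter graph. □

## D Proof of Theorem 4.1

We first show that $I_{ij}-I_{il}\ge\gamma$ for every path $i,j,l$ of length two. Take the mirror with $rj=l$ and $i,j\in V_+$. At most $4|S|$ edges meet the four nodes $i,j,ri,rj$. Their joint density with respect to $\mu^{\otimes4}$ is therefore at least $e^{-8|S|\Lambda}$.

Apply (A.1) with $h(x,y)=\mathbb 1\{x,y>x_0\}$, and use $\mathbb E(\sigma_i\sigma_j\mid\mathcal F)\ge\tanh J_{ij}$. The two pairs can be ordered in four ways, so

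$$\mathbb Eh(X_i,X_j)-\mathbb Eh(X_i,X_l)\ge2\alpha e^{-8|S|\Lambda}.$$

Pinsker's inequality and (3.1) give the claimed gap.

Now suppose that all estimation errors are at most $\xi/3$. If $ij$ is not an edge, take $k$ in the interior of a geodesic between them. By Corollary 3.2, both $I_{ik}$ and $I_{jk}$ exceed $I_{ij}$, so (4.1) holds.

If $ij$ is an edge and $k$ is another node, bipartiteness lets us assume that a geodesic from $i$ to $k$ begins $i,j,l$. Then $I_{ik}\le I_{il}\le I_{ij}-\gamma$, and

$$\widehat I_{ik}\le\widehat I_{ij}-\gamma+2\xi/3<\widehat I_{ij}-\xi.$$

So (4.1) fails, and $\widehat G=G$. A union bound over the pairs completes the proof. □
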